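# ADMISSIBLE AND PROPER BAYES MINIMAX ESTIMATORS OF A REGRESSION COEFFICIENT VECTOR WITH NORMAL PREDICTORS AND ENOUGH RESIDUAL DEGREES OF FREEDOM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A response and $p\ge3$ predictors are jointly normal with unknown covariance matrix, and the regression coefficient vector is to be estimated under Stein's prediction loss. Assume that the residual degrees of freedom exceed an absolute constant, which is not evaluated here. For known means we give a hierarchical prior, free of the data, whose Bayes rule is admissible and has everywhere smaller risk than the maximum likelihood estimator. One constant in the prior must be taken sufficiently small. For $p\ge5$ the prior can be chosen proper. For unknown means the same construction gives estimators that are minimax for $p\ge3$ and also admissible among all estimators for $p\ge4$.

*Subject classifications.* Primary 62C15, 62C20; secondary 62J07.

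*Key words and phrases.* Random predictors, prediction loss, admissible, minimax, proper Bayes, $g$-prior, triangular group.

## 1. Introduction.

Stein (1960) studied regression when the predictors, like the response, are drawn from a normal population with unknown covariance matrix. He judged an estimator by its error in predicting a new observation. He found that the maximum likelihood estimator (m.l.e.) $\hat\beta_0$ is minimax but inadmissible for $p\ge3$, and he asked for admissible minimax estimators of the form $\phi(R^2)\hat\beta_0$. Baranchik (1973) and Takada (1979) gave explicit improvements on $\hat\beta_0$. Dicker (2012) treated the case in which $p$ is proportional to the sample size.

Lin and Bodo (1973) looked for Bayes rules among such improvements. They gave $\beta$ a mixture of the laws $N(0,g\sigma^2A^{-1})$, now called $g$-priors (Zellner, 1986), where $A$ is the observed cross product matrix of the predictors. Since $A$ is part of the data, their calculation does not produce a Bayes rule for a prior on the parameter space. They left admissibility open.

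For a fixed design and in-sample loss, proper Bayes minimax estimators were found by Strawderman (1971, 1973). Maruyama and Strawderman (2021) found admissible minimax estimators for every $p\ge3$ with unknown variance. These results cannot be transferred by conditioning on the design, because Stein's loss involves the unknown covariance matrix of the predictors. Conditional domination can fail (Huber and Leeb, 2012), and conditional admissibility does not imply admissibility (Brown, 1990). We know of no earlier construction of an admissible minimax estimator in Stein's problem with $p\ge3$, and of no proof that a proper Bayes minimax estimator exists.

We obtain both when $n\ge p+m_0$, where $m_0$ is an absolute constant. The ratio $p/n$ may therefore be arbitrarily close to one. The estimators have the form
$$
\delta=\Big[P+\gamma(Y)\Big\{\frac s\nu\big(P+Q(A^{-1})\big)+Q(\hat\beta_0\hat\beta_0')\Big\}\Big]^{-1}P\hat\beta_0 .\tag{1.1}
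$$
Here $Y$ and $s$ are the total and residual sums of squares, and the matrix $P$ and the linear map $Q$ depend only on $A$. For known means, suitable members of this class are admissible and minimax when $p\ge3$, and proper Bayes as well when $p\ge5$.

The construction rests on two devices. First, the rank one perturbation of the precision matrix that Kiefer and Schwartz (1965) used for tests reproduces the calculation of Lin and Bodo under a genuine prior. Second, we give the remaining matrix hyperparameter a proper prior that is everywhere locally close to a relatively invariant measure of a triangular group. For those measures the Bayes equation can be solved exactly, and the risk can be bounded uniformly in $p$.

Sections 2 and 3 set up the problem. Theorem 4.4 proves minimaxity of the triangular estimators. Theorem 5.1 is the main result. Section 6 treats unknown means, where admissibility among all estimators is obtained for $p\ge4$. Section 7 records what remains open.

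## 2. Formulation of the Problem.

Until Section 6 the means are known and taken to be zero. Let $(y_i,X_i)$, $i=1,\dots,n$, be independent, with $X_i\sim N_p(0,\Sigma)$ and $y_i\mid X_i\sim N(\beta'X_i,\sigma^2)$. The parameter $\theta=(\beta,\sigma^2,\Sigma)$ is unknown. Put $m=n-p$, $t=\beta'\Sigma\beta/\sigma^2$ and
$$
A=\sum X_iX_i',\quad \hat\beta_0=A^{-1}\sum X_iy_i,\quad Y=\sum y_i^2,\quad s=Y-\hat\beta_0'A\hat\beta_0 .
$$
Throughout, $p\ge3$ and $m$ exceeds a sufficiently large absolute constant. The loss is
$$
(\delta-\beta)'\Sigma(\delta-\beta)/\sigma^2,\tag{2.1}
$$
and $R(\delta,\theta)$ denotes the risk. By convexity it suffices to consider nonrandomized functions of the sufficient statistic $W=(A,\hat\beta_0,s)$. The m.l.e. is minimax, with constant risk $\tau=p/(m-1)$ (Stein, 1960).

For a positive definite matrix $\Gamma$ let $Q_\Gamma(S)=\Gamma\operatorname{tr}(\Gamma S)-\Gamma S\Gamma$. Then
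$$
0\le Q_\Gamma(S)\le\Gamma\operatorname{tr}(\Gamma S)\ \text{ for }S\ge0,\qquad Q_\Gamma(xx')x=0 .\tag{2.2}
$$
In (1.1) we always take $P=E\Gamma$ and $Q=EQ_\Gamma$, where $\Gamma$ is a random matrix whose law depends on $A$. The constants $c,\nu$ and the continuously differentiable function $\gamma$ satisfy
$$
m-2\le\nu<m+2,\qquad c+\nu>n,\qquad c+4\le1.9\,p,\tag{2.3}
$$
$$
0<\gamma(Y)\le c/Y,\qquad 0\le-Y\gamma'(Y)\le\gamma(Y).\tag{2.4}
$$
In particular $p-2<c<2p$. Improvements on $\tau$ will be expressed through
$$
\gamma_*=\sigma^2\gamma(n\operatorname{Var}y_1),\qquad 0<\gamma_*\le c/n<2 .
$$

## 3. Transformations to a Canonical Form.

Write $\Sigma=\Delta\Delta'$ and $A=LL'$, with $\Delta$ and $L$ lower triangular with positive diagonal. Put
$$
T=\Delta^{-1}L,\quad M=(T'T)^{-1},\quad z=L'\hat\beta_0/\sigma,\quad \vartheta=\Delta'\beta/\sigma .
$$
In this section and the next, replace $s$, $Y$, $\gamma(\cdot)$ by $s/\sigma^2$, $Y/\sigma^2$, $\sigma^2\gamma(\sigma^2\,\cdot)$. This preserves (2.4).

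Now $TT'\sim W_p(n,I)$ and $z\mid T\sim N(T'\vartheta,I)$, while $s\sim\chi^2_m$ is independent of $(T,z)$. Also $t=|\vartheta|^2$ and $Y=s+|z|^2\sim(1+t)\chi^2_n$. With $Y_*=n(1+t)$ we have $\gamma_*=\gamma(Y_*)$, and by (2.4)
$$
\gamma(Y)/\gamma_*\ \text{ lies between }1\text{ and }Y_*/Y .\tag{3.1}
$$

Let $N=L^{-1}\Gamma L'^{-1}$. We call $P_0=EN$ and $Q_0=EQ_N$ the *canonical moments*. By (2.2), the vector $e=L'(\hat\beta_0-\delta)/\sigma$ solves
$$
\Big[P_0+\gamma\frac s\nu\{P_0+Q_0(I)\}+\gamma Q_0(zz')\Big]e=\gamma\frac s\nu\{P_0+Q_0(I)\}z,\tag{3.2}
$$
where $\gamma=\gamma(Y)$. The loss is $\|z-e-T'\vartheta\|_M^2$, where $\|x\|_M^2=x'Mx$.

**LEMMA 3.1.** *Suppose that $C_0^{-1}I\le P_0\le C_0I$ and $\|Q_0\|\le C_0$ for all $A$. Then*
$$
\tau-R(\delta,\theta)=E\{2\operatorname{tr}(M\,\partial e/\partial z)-\|e\|_M^2\}.\tag{3.3}
$$
*Let $\tilde\delta$ be a second such estimator, with the same $\gamma$ and $\nu$, and put $d=\|P_0-\tilde P_0\|+\|Q_0-\tilde Q_0\|$. Then*
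$$
|R(\delta,\theta)-R(\tilde\delta,\theta)|\le C\gamma_*(Ed^2)^{1/2},\qquad C=C(n,p,C_0).\tag{3.4}
$$

**PROOF.** We have $\gamma s\le c$, $\gamma|z|^2\le c$ and $|\nabla_z\gamma|\le2\gamma Y^{-1/2}$. Hence the matrix in brackets in (3.2) is bounded, and its $z$-derivatives are $O(Y^{-1/2})$. Its inverse is bounded because it is at least $P_0$. Thus
$$
|e|\le C\gamma s|z|,\qquad \|\partial e/\partial z\|\le C\gamma s .
$$
Gaussian integration by parts given $(T,s)$, as in Stein (1981), gives (3.3).

The same two bounds hold for $e-\tilde e$ with an extra factor $d$. The two integrands in (3.3) therefore differ by at most $Cd\,\gamma s(1+s)\operatorname{tr}M$. Now use (3.1) and the Cauchy–Schwarz inequality. ∎

## 4. A Class of Triangular Minimax Estimators of β.

In this section $C$ and the constants implied by $O(\cdot)$ are absolute. Let $\mathcal K$ be the set of $k\in\mathbb R^p$ such that
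$$
k_{i+1}\le k_i+1,\qquad \sum_{i\in J}k_i\ge\sum_{j=0}^{|J|-1}(m-1+j)\quad\text{for all }J\subset\{1,\dots,p\}.\tag{4.1}
$$
The second condition is a weak majorization. For every convex nonincreasing $\phi$ it implies (Marshall, Olkin and Arnold, 2011, Section 4.B)
$$
\sum_{i\in J}\phi(k_i)\le\sum_{j=0}^{|J|-1}\phi(m-1+j).\tag{4.2}
$$

For $k\in\mathcal K$ let $U$ be lower triangular with independent entries, $U_{ii}\sim\chi_{k_i}$ and $U_{ij}\sim N(0,1)$ for $j<i$. Let $\delta^k$ be the estimator (1.1) obtained by taking $N=(U'U)^{-1}$ for every $A$. Like the covariance estimator of James and Stein (1961), it is equivariant under the triangular group. Define
$$
x_j=\frac1{k_j-2},\qquad K_i=\prod_{j\le i}(1+x_j),\qquad K=K_p,\qquad P_i=x_iK_{i-1}\quad(1\le i\le p),
$$
$$
\kappa_i=\frac{\prod_{j<i}(1+2x_j)}{K_{i-1}K_i}=\Big(1-\frac1{k_i-1}\Big)\prod_{j<i}\Big(1-\frac1{(k_j-1)^2}\Big).
$$
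Three lemmas precede the theorem.

**LEMMA 4.1.** *i) $P_0=\operatorname{diag}(P_i)$ and $P_0+Q_0(I)=K\operatorname{diag}(\kappa_iP_i)$. If $e_i=\psi_iz_i$ for all $i$, then*
$$
[Q_0(zz')e]_i=P_iz_i\sum_j\kappa_{i\wedge j}P_jz_j^2(\psi_i-\psi_j).
$$
*ii) $P_1\le\dots\le P_p\le K/(m-2)$ and $1\le K\le(n-3)/(m-3)$.*

*iii) $1\ge\kappa_1\ge\dots\ge\kappa_p\ge1-2/(m-3)$, and*
$$
\sum_{l=2}^p(\kappa_{l-1}-\kappa_l)\Big\{\frac K{P_l(n-l)}\Big\}^{1/2}\le\frac4{m-3}.\tag{4.3}
$$

**PROOF.** i) Put $q_{ij}=E(N_{ii}N_{jj}-N_{ij}^2)$. The law of $N$ is unchanged by conjugation with a diagonal matrix of signs. Hence $P_0$ is diagonal, $Q_0(I)=\operatorname{diag}(\sum_jq_{ij})$, and
$$
[Q_0(zz')e]_i=z_i\sum_jq_{ij}z_j^2(\psi_i-\psi_j).
$$
The matrix $N$ is the Gram matrix of the rows $r_i$ of $U^{-1}$. These satisfy $r_i=(\mathbf 1_i-\sum_{l<i}U_{il}r_l)/U_{ii}$, where the $i$th unit vector $\mathbf 1_i$ is orthogonal to $r_1,\dots,r_{i-1}$. Taking expectations of $|r_i|^2$ and $|r_j\wedge r_i|^2$ gives
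$$
EN_{ii}=x_i\Big(1+\sum_{l<i}EN_{ll}\Big),\qquad q_{ji}=x_i\Big(EN_{jj}+\sum_{l<i}q_{jl}\Big)\quad(j<i).
$$
The first recursion gives $EN_{ii}=P_i$.

For $j\le i$ put $S_j(i)=P_j+\sum_{l\le i}q_{jl}$, and put $Z_i=K_i+\sum_{j\le i}S_j(i)$, with $Z_0=1$. The second recursion gives $S_j(i)=(1+x_i)S_j(i-1)$ for $j<i$, and $S_i(i)=x_iZ_{i-1}$. Thus $Z_i=(1+2x_i)Z_{i-1}$. It follows that $S_j(i)=P_j\kappa_jK_i$ and that $q_{ji}=P_iP_j\kappa_j$ for $j<i$. This proves i).

ii) We have $P_{i+1}/P_i=(k_i-1)/(k_{i+1}-2)\ge1$. By (4.2) with $\phi(k)=\log\{(k-1)/(k-2)\}$,
$$
\prod_{j>l}(1+x_j)\le\frac{n-l-3}{m-3}\qquad(0\le l\le p).
$$
The case $l=0$ bounds $K$. For $l\ge1$ we get
$$
m-2\le\frac K{P_l}=(k_l-1)\prod_{j>l}(1+x_j)\le\frac{(k_l-1)(n-l)}{m-3}.\tag{4.4}
$$

iii) By (4.2), $1-\kappa_p\le(m-2)^{-1}+\sum_{j\ge m-2}j^{-2}\le2/(m-3)$. Next,
$$
\frac{\kappa_l}{\kappa_{l-1}}=\frac{1-1/(k_l-1)}{1-1/k_{l-1}},\qquad\kappa_{l-1}\le1-\frac1{k_{l-1}} .
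$$
Since $k_l-1\le k_{l-1}$, this gives $0\le\kappa_{l-1}-\kappa_l\le(k_l-1)^{-1}-k_{l-1}^{-1}$. Therefore
$$
\begin{aligned}
\sum_{l\ge2}(\kappa_{l-1}-\kappa_l)\sqrt{k_l-1}&\le2\sum_{l\ge2}\{(k_l-1)^{-1/2}-k_{l-1}^{-1/2}\}\\
&\le2k_p^{-1/2}+2\sum_{l\ge1}\{(k_l-1)^{-1/2}-k_l^{-1/2}\}\le\frac4{\sqrt{m-2}},
\end{aligned}
$$
where the last step uses (4.2). Together with (4.4), this proves (4.3). ∎

Let $z^{(l)}=(0,\dots,0,z_l,\dots,z_p)'$. With $\kappa_0=0$, define
$$
\omega=\gamma Ks/\nu,\qquad a_j=\gamma P_jz_j^2,\qquad D_i=1+\kappa_i\omega+\sum_j\kappa_{i\wedge j}a_j\quad(0\le i\le p),
$$
$$
w_l=\frac{(\kappa_l-\kappa_{l-1})D_p}{D_{l-1}D_l},\qquad w=\sum_{l=1}^pw_l,\qquad f=\frac\omega{1+\omega w},\qquad\psi=\frac\omega{1+\omega}.
$$
Put $D=1+\omega+\sum a_j$. Then $D_0=1$, and $\kappa_pD\le D_i\le D$ for $i\ge1$. By Lemma 4.1,
$$
w_1=1+O(1/m),\qquad |w_l|\le C(\kappa_{l-1}-\kappa_l)/D\ \ (l\ge2),\qquad f=\psi\{1+O(1/m)\}.\tag{4.5}
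$$
In particular $\sum_{l\ge2}|w_l|=O(1/m)$.

**LEMMA 4.2.** *For $\delta^k$, the solution of (3.2) is $e=f\sum_lw_lz^{(l)}$. Moreover*
$$
\nabla_z(fw_l)=fw_l(-2\varrho_lz/Y+v_l),
$$
*where $|\varrho_l|\le C$, $\varrho_1\le1+C/m$ and $|v_l|^2\le C\psi/s$.*

**PROOF.** By Lemma 4.1 i), the vector with coordinates $e_i=\psi_iz_i$ solves (3.2) if
$$
\psi_i+\sum_{j<i}\kappa_ja_j(\psi_i-\psi_j)=\kappa_i\Big\{\omega(1-\psi_i)+\sum_{j>i}a_j(\psi_j-\psi_i)\Big\}.\tag{4.6}
$$
Take $\psi_i=f\sum_{l\le i}w_l$. Put $I_l=1+\sum_{j<l}\kappa_ja_j$ and $V_l=\omega+\sum_{j\ge l}a_j$. Then $D_l=I_l+\kappa_lV_l$ and $D_{l-1}=I_l+\kappa_{l-1}V_l$, so that
$$
w_lI_l=D_p\Big(\frac{\kappa_l}{D_l}-\frac{\kappa_{l-1}}{D_{l-1}}\Big),\qquad w_lV_l=D_p\Big(\frac1{D_{l-1}}-\frac1{D_l}\Big).
$$
The left side of (4.6) is $f\sum_{l\le i}w_lI_l=f\kappa_iD_p/D_i$. Since $\omega(1-\psi_p)=f$, the expression in braces is $f+f\sum_{l>i}w_lV_l=fD_p/D_i$. Thus (4.6) holds.

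For the gradients, let $\varrho=-Y\gamma'/\gamma\in[0,1]$. Then $\nabla\log\omega=-2\varrho z/Y$. For $i\ge1$,
$$
\nabla\log D_i=-2\varrho(1-D_i^{-1})\frac zY+\frac{2\gamma}{D_i}(\kappa_{i\wedge j}P_jz_j)_{j\le p}.
$$
The last vector has squared length at most $C\gamma P_p/D\le C\gamma K/(mD)\le C\psi/s$.

Hence, when $w_l\ne0$, the vector $\nabla\log|w_l|$ is a bounded multiple of $z/Y$ plus a vector of length $O(\sqrt{\psi/s})$. For $l=1$ the multiple is $O(|D_1^{-1}-D_p^{-1}|)=O(1/m)$. By (4.5), $\nabla w$ has the same form, again with multiple $O(1/m)$. The assertion now follows from
$$
\nabla\log f=(1+\omega w)^{-1}\nabla\log\omega-f\nabla w .\qquad∎
$$

Write $X=O_*(a)$ if, for each $r\ge1$, we have $(E|X|^r)^{1/r}\le C_ra$ whenever $m\ge m_r$. Here $C_r$ and $m_r$ depend on $r$ alone. Such bounds can be multiplied and added, by the inequalities of Hölder and Minkowski. Only finitely many fixed values of $r$ will be needed.

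**LEMMA 4.3.** *i) The ratios $s/\nu$ and $Y/Y_*$, and their reciprocals, are $1+O_*(m^{-1/2})$.*

*ii) $\operatorname{tr}M$ has mean $\tau$ and is $O_*(\tau)$. Also $\|z\|_M^2$ has mean $t+\tau$ and is $O_*(t+\tau)$.*

*iii) For $2\le l\le p$,*
$$
H_l:=\frac{\|z^{(l)}\|_M^2}{s+|z^{(l)}|^2}=O_*\Big(\frac n{m(n-l)}\Big).
$$

**PROOF.** Part i) follows from the moments of the chi-square law. For ii), $\operatorname{tr}M=\operatorname{tr}(TT')^{-1}$ is a sum of $p$ variables, each distributed as $1/\chi^2_{m+1}$. Also $\|z\|_M=|T'^{-1}z|$, and given $T$ the vector $T'^{-1}z$ is $N(\vartheta,(TT')^{-1})$.

For iii), partition after the first $j=l-1$ coordinates, and put $v=T_{22}'^{-1}z_{2}$, where $z_2$ is the second block of $z$. Then
$$
\|z^{(l)}\|_M^2=|v|^2+|T_{11}'^{-1}T_{21}'v|^2 .
$$
By Bartlett's decomposition, $(T_{22},z_2,s)$ has the canonical form of Section 3 with $(n-j,p-j)$ in place of $(n,p)$, and it is independent of $(T_{11},T_{21})$. Applying i) and ii) to it gives
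$$
\frac{|v|^2}{s+|z_2|^2}=O_*\Big(\frac{|\vartheta_2|^2+(p-j)/m}{(n-j)(1+|\vartheta_2|^2)}\Big)=O_*(1/m).
$$
The vector $T_{21}'v/|v|$ is standard normal and independent of $T_{11}$. Hence, as in ii), $|T_{11}'^{-1}T_{21}'v|^2/|v|^2=O_*(j/(n-j))$. These two bounds give iii). ∎

**THEOREM 4.4.** *There is an absolute constant $m_0$ with the following property. If $p\ge3$, $n\ge p+m_0$, $k\in\mathcal K$, and (2.3) and (2.4) hold, then*
$$
R(\delta^k,\theta)\le\tau(1-\gamma_*/60)\qquad\text{for all }\theta .
$$

**PROOF.** Put
$$
B_1=\|z\|_M,\qquad B_2=\sum_{l\ge2}|w_l|\,\|z^{(l)}\|_M,\qquad\Psi=\psi+4/Y .
$$
By Lemma 4.2,
$$
\operatorname{tr}(M\,\partial e/\partial z)=\sum_i\psi_iM_{ii}+\sum_l\nabla(fw_l)'Mz^{(l)} .
$$
By (4.5), $\psi_i\ge(1-C/m)\psi$ and $\|e\|_M\le(1+C/m)\psi(B_1+B_2)$. Also $\|v_l\|_M^2\le C\psi\operatorname{tr}M/s$. So the integrand in (3.3) is at least $\psi$ times
$$
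2\Big(1-\frac Cm\Big)\operatorname{tr}M-\Big(1+\frac Cm\Big)\Psi B_1^2-C\Big\{\Psi B_1B_2+\Psi B_2^2+(B_1+B_2)\sqrt{\frac{\Psi\operatorname{tr}M}s}\Big\}.\tag{4.7}
$$

We first treat the main terms. Let
$$
\omega_*=K\gamma_*,\qquad\psi_*=\frac{\omega_*}{1+\omega_*},\qquad\Psi_*=\psi_*+\frac4{Y_*}.
$$
Since $|\psi/\psi_*-1|\le|\omega/\omega_*-1|$, it follows from (3.1) and Lemma 4.3 that
$$
\psi/\psi_*=1+O_*(m^{-1/2}),\qquad\Psi/\Psi_*=1+O_*(m^{-1/2}).\tag{4.8}
$$
Put $\rho=c/(m-3)$. By (2.4) and Lemma 4.1 ii), $\omega_*\le\rho/(1+t)$, and so $\psi_*\le\rho/(1+t+\rho)$. Since $p<c+2$, we have $\tau\le1+\rho$, and hence $\psi_*(t+\tau)\le\rho$. Also $(t+\tau)/Y_*\le1/(m-1)$. Therefore
$$
\Psi_*(t+\tau)\le\frac{c+4}{m-3}\le1.9\,\tau\,\frac{m-1}{m-3}.\tag{4.9}
$$
In particular $\Psi B_1^2=O_*(\tau)$.

We next bound $B_2$. By Lemma 4.1 ii),
$$
D^2\ge D\ge\omega+\sum_{j\ge l}a_j\ge C^{-1}\gamma P_l(s+|z^{(l)}|^2).
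$$
Using $\psi\le\omega$ and (4.5), and then Lemma 4.3 iii) and (4.3), we obtain
$$
\sqrt\psi\,B_2\le C\sqrt{s/\nu}\,\sum_{l\ge2}(\kappa_{l-1}-\kappa_l)\sqrt{H_lK/P_l}=O_*\big(\sqrt{n/m^3}\big).
$$
Also $B_2/\sqrt Y\le\sum_{l\ge2}|w_l|\sqrt{H_l}=O_*(\sqrt{n/m^4})$. Since $n/m^3\le2\tau/m$, it follows that $\Psi B_2^2=O_*(\tau/m)$. The expression in braces in (4.7) is therefore $O_*(\tau/\sqrt m)$.

Taking expectations, and using (4.8), (4.9) and the means in Lemma 4.3 ii), we find
$$
\tau-R(\delta^k,\theta)\ge\psi_*\tau\,(2-1.9-Cm^{-1/2})\ge\psi_*\tau/20
$$
for $m\ge m_0$. Finally, $K\ge1$ and $\gamma_*<2$ give $\psi_*\ge\gamma_*/3$. ∎

## 5. Admissible Bayes Minimax Estimators for β.

We return to the original units. The hyperparameter is $\xi=(\Gamma,u,g)$, with $\Gamma$ positive definite, $0<u<1$ and $g>0$. Given $\xi$, draw $\eta\in\mathbb R^p$ from the probability density
$$
\text{const}\cdot|\Gamma|^{1/2}(1+\eta'\Gamma\eta)^{-(n-2)/2},\tag{5.1}
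$$
and set
$$
\Sigma^{-1}=\Gamma^{-1}+\eta\eta',\qquad\sigma^{-2}=u(1+g),\qquad\beta=\sigma\sqrt g\,\eta .\tag{5.2}
$$
Call this law of $\theta$ the prior $\pi_\xi$.

The form of $\Sigma^{-1}$ is that of Kiefer and Schwartz (1965). If $n-2$ were replaced by $n$ in (5.1), the conditional law of $\beta$ given $A$ would be exactly $N(0,g\sigma^2A^{-1})$. The exponent $n-2$ is chosen so that the matrix $\Sigma$ in the loss can be integrated as well.

Let $\lambda(\Gamma)$ be the vector of logarithms of the eigenvalues of $\Gamma$, in nonincreasing order. Let $d^*\Gamma=|\Gamma|^{-(p+1)/2}d\Gamma$ be the invariant measure. For $\varepsilon>0$ put
$$
F(x)=\frac12\sum_{i<j}\sqrt{1+(x_i-x_j)^2}+\sum_i\Big\{\big(2p+\tfrac12\big)\sqrt{1+x_i^2}+2px_i\Big\},
$$
$$
h_\varepsilon(\Gamma)=\exp\{-F(\varepsilon\lambda(\Gamma))/\varepsilon\}.
$$
With $b=(c+\nu-n)/2>0$, the hyperprior is
$$
\Lambda(d\xi)=h_\varepsilon(\Gamma)\,d^*\Gamma\cdot u^{b-1}du\cdot g^{\nu/2-1}(1+g)^{-m/2}dg,\tag{5.3}
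$$
and the prior is $\pi=\int\pi_\xi\,\Lambda(d\xi)$.

Under $d^*\Gamma$ the density of $\lambda$ is proportional to $\prod_{i<j}2\sinh\{(\lambda_i-\lambda_j)/2\}$. Moreover
$$
F(\varepsilon\lambda)/\varepsilon\ge\tfrac12\sum_{i<j}|\lambda_i-\lambda_j|+\sum_i\big(\tfrac12|\lambda_i|+4p\lambda_i^+\big).
$$
Since $\nu<m+2$, it follows that
$$
\int\frac{1+\|\Gamma\|^{4p}}{1+g}\,\Lambda(d\xi)<\infty .\tag{5.4}
$$
If $\nu<m$, then $\Lambda$ itself is finite.

Let $\delta_\varepsilon$ be the estimator (1.1) in which $\Gamma$ has the law proportional to
$$
|\Gamma|^{-(n-1)/2}e^{-\operatorname{tr}(\Gamma^{-1}A)/2}h_\varepsilon(\Gamma)\,d^*\Gamma,\tag{5.5}
$$
and in which
$$
\gamma(Y)=\int_0^1u^{c/2}e^{-uY/2}du\Big/\int_0^1u^{c/2-1}e^{-uY/2}du .\tag{5.6}
$$
This is the shrinkage function of Strawderman (1971). It is decreasing, and $Y\gamma(Y)=E(\chi_c^2\mid\chi_c^2<Y)$ increases to $c$. So (2.4) holds.

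**THEOREM 5.1.** *Let the means be known, let $p\ge3$ and $n\ge p+m_0$, where $m_0$ is an absolute constant, and let $c,\nu$ satisfy (2.3). There is $\varepsilon_0=\varepsilon_0(n,p,c,\nu)>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and the loss (2.1):*

*i) $\delta_\varepsilon$ is the generalized Bayes estimator for $\pi$, and is proper Bayes if $\nu<m$;*

*ii) $R(\delta_\varepsilon,\theta)\le\tau(1-\gamma_*/100)<\tau$ for all $\theta$, so that $\delta_\varepsilon$ is minimax;*

*iii) $\delta_\varepsilon$ is admissible among all estimators.*

*For every $p\ge3$ one may take $(c,\nu)=(p-\frac32,\,m+\frac74)$. For every $p\ge5$ one may take $(c,\nu)=(p+\frac12,\,m-\frac14)$, and the prior is then proper.*

The proof uses three lemmas.

**LEMMA 5.2.** *For each $W$, the posterior expected loss under $\pi$ is finite and is uniquely minimized by $\delta_\varepsilon(W)$.*

**PROOF.** Put $q=\eta'\Gamma\eta$, $\ell=1/(1+g)$ and $v=ug$. Then $\sigma^{-2}=u+v$, and (5.2) gives
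$$
|\Sigma|=\frac{|\Gamma|}{1+q},\qquad(1+q)\Sigma=\Gamma+Q_\Gamma(\eta\eta'),\qquad(1+q)\Sigma\eta=\Gamma\eta .\tag{5.7}
$$
Multiply the likelihood by (5.1) and complete the square in $\eta$. Apart from a function of the data, the result is
$$
(1+q)\cdot|\Gamma|^{-(n-1)/2}e^{-\operatorname{tr}(\Gamma^{-1}A)/2}\cdot(u+v)^{m/2}u^{p/2}e^{-(uY+vs)/2}
$$
times the $N(\ell\sqrt g\,\hat\beta_0/\sigma,\ \ell A^{-1})$ density of $\eta$. Let $E_0$ denote expectation under this normal law. Then
$$
\sigma^{-2}E_0\eta\eta'=uA^{-1}+uv\hat\beta_0\hat\beta_0',\qquad\sigma^{-2}E_0\beta=v\hat\beta_0 .
$$
By (5.7), the $E_0$-expectation of $(1+q)$ times the loss is
$$
\delta'\{(u+v)\Gamma+uQ_\Gamma(A^{-1})+uvQ_\Gamma(\hat\beta_0\hat\beta_0')\}\delta-2v\,\delta'\Gamma\hat\beta_0+gE_0q,\tag{5.8}
$$
where $gE_0q\le\operatorname{tr}(\Gamma A^{-1})+v\hat\beta_0'\Gamma\hat\beta_0$.

The remaining factors, multiplied by (5.3), form a product measure in $(\Gamma,u,v)$. Its components are (5.5), $u^{c/2-1}e^{-uY/2}du$ on $(0,1)$, and $v^{\nu/2-1}e^{-vs/2}dv$ on $(0,\infty)$. Thus $u$ has mean $\gamma(Y)$ and $v$ has mean $\nu/s$. The second moments of $\Gamma$ are finite by (5.4). Averaging (5.8) and dividing by $\nu/s$ gives a strictly convex quadratic with minimizer (1.1). ∎

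**LEMMA 5.3.** *Let $\varepsilon_j\to0$, and let $\Delta_j$ be diagonal matrices with positive nonincreasing entries. There are a subsequence and a point $k\in\mathcal K$ with the following property. For every lower triangular $T$ with positive diagonal, the canonical moments of $\delta_{\varepsilon_j}$ at $A=\Delta_jTT'\Delta_j$ converge to those of $\delta^k$.*

**PROOF.** We suppress the sequence index. Put $\lambda=\lambda(\Delta^2)$, $\varphi=\nabla F(\varepsilon\lambda)$ and $\varsigma(x)=x/\sqrt{1+x^2}$. Then
$$
2\varphi_i=\sum_l\varsigma(\varepsilon\lambda_i-\varepsilon\lambda_l)+(4p+1)\varsigma(\varepsilon\lambda_i)+4p .
$$
So $\varphi$ is bounded, and
$$
0\le\varphi_i-\varphi_{i+1}\le C_p\varepsilon(\lambda_i-\lambda_{i+1}).\tag{5.9}
$$
For $i<l$ put $\varsigma_{il}=\varsigma(\varepsilon\lambda_i-\varepsilon\lambda_l)\in[0,1]$. Then
$$
m-1+i+2\varphi_i\ge m-1+\sum_{l<i}(1-\varsigma_{li})+\sum_{l>i}\varsigma_{il}.
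$$
Each pair of indices contributes two nonnegative terms with sum one. With (5.9), this shows that the numbers on the left satisfy (4.1). Pass to a subsequence along which $\varphi\to\bar\varphi$, and put $k_i=m-1+i+2\bar\varphi_i$. Then $k\in\mathcal K$.

Fix a positive definite $S$. Let $\zeta(S)$ be the vector of logarithms of the squared diagonal entries of its lower triangular root. Put
$$
\tilde\lambda=\lambda(\Delta S\Delta),\qquad E_r=\sum_{i\le r}\{\tilde\lambda_i-\lambda_i-\zeta_i(S)\}.
$$
We have $|\tilde\lambda_i-\lambda_i|\le\|\log S\|$, so the $E_r$ are bounded. Also $E_p=0$.

The number $e^{E_r}$ is the product of the $r$ largest eigenvalues of $\Delta S\Delta$, divided by its leading principal minor of order $r$. That product is at least the leading minor, and at most the sum of all principal minors of order $r$. Hence $E_r\ge0$, and $E_r\to0$ if $\lambda_r-\lambda_{r+1}\to\infty$. By (5.9), this occurs whenever $\bar\varphi_r>\bar\varphi_{r+1}$.

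The function $F$ is convex with bounded Hessian. Taylor's formula and summation by parts give
$$
\frac{F(\varepsilon\tilde\lambda)-F(\varepsilon\lambda)}\varepsilon=\varphi'\zeta(S)+\sum_{r<p}(\varphi_r-\varphi_{r+1})E_r+\mathrm{rem},
$$
where $0\le\mathrm{rem}\le C_p\varepsilon|\tilde\lambda-\lambda|^2$. Consequently
$$
\frac{h_\varepsilon(\Delta S\Delta)}{h_\varepsilon(\Delta^2)}\le e^{-\varphi'\zeta(S)},\qquad\frac{h_\varepsilon(\Delta S\Delta)}{h_\varepsilon(\Delta^2)}\to e^{-\bar\varphi'\zeta(S)}.\tag{5.10}
$$

In (5.5) substitute $\Gamma=\Delta S\Delta$, $S=TNT'$ and $N=(U'U)^{-1}$, with $U$ lower triangular. Then
$$
\zeta_i(S)=\log T_{ii}^2-\log U_{ii}^2,\qquad d^*\Gamma=2^p\prod_iU_{ii}^{\,i-p-1}\,dU .
$$
By (5.10), a constant multiple of the density of $U$ converges pointwise to
$$
\prod_iU_{ii}^{k_i-1}e^{-\operatorname{tr}(U'U)/2}.
$$
It is eventually bounded by a constant times this function times $\prod_i(U_{ii}+U_{ii}^{-1})$. The entries of $N$ are polynomials in the off-diagonal entries of $U$ and the $U_{ii}^{-1}$, of degree at most two in each $U_{ii}^{-1}$. Since $k_i\ge m-1>5$, dominated convergence applies to the total mass and to the first two moments of $N$. ∎

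Let $E_\xi$ denote expectation under $\pi_\xi$ and the model. Let $m_\xi$ be the marginal density of $W$, and $\delta_\xi$ the Bayes rule for $\pi_\xi$. Put
$$
\langle x,\tilde x\rangle_\xi=x'E_\xi(\Sigma/\sigma^2\mid W)\tilde x,\qquad|x|^2_\xi=\langle x,x\rangle_\xi .
$$
The $\pi_\xi$-Bayes risk of any estimator $\delta$ exceeds that of $\delta_\xi$ by exactly $E_\xi|\delta-\delta_\xi|_\xi^2$.

**LEMMA 5.4.** *Every minimax estimator $\delta$ satisfies*
$$
E_\xi|\delta-\delta_\xi|_\xi^2\le C_{n,p}/(1+g).
$$

**PROOF.** Since $\hat\beta_0$ has constant risk $\tau$, it is enough to treat $\delta=\hat\beta_0$. Let $B=\Gamma+Q_\Gamma(E_0\eta\eta')\ge\Gamma$. By (5.7), (5.8) and (2.2),
$$
E_\xi(\Sigma\mid W)=\frac B{1+E_0q}\le B,\qquad B(\hat\beta_0-\delta_\xi)=\ell\{\Gamma+Q_\Gamma(A^{-1})\}\hat\beta_0 .
$$
Using (2.2) again, and then $\Gamma\le(1+q)\Sigma$, we get
$$
|\hat\beta_0-\delta_\xi|_\xi^2\le\ell^2(1+\operatorname{tr}\Gamma A^{-1})^2\frac{\hat\beta_0'\Gamma\hat\beta_0}{\sigma^2}\le\ell^2(1+q)^3(1+\operatorname{tr}M)^2\|z\|_M^2 .
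$$
By Lemma 4.3, the expectation of the right side given $\eta$ is at most $C_{n,p}\ell^2(1+q)^3(1+t)$. Here $t=gq/(1+q)\le g$. The law of $q$ does not depend on $\xi$, and it has a finite third moment for $m>8$. ∎

**PROOF OF THEOREM 5.1.** Part i) follows from Lemma 5.2 and the sentence after (5.4).

For ii), note first that $\delta_\varepsilon$ is orthogonally equivariant. If $A=O\Delta^2O'$ is an ordered spectral decomposition, the canonical moments at $A$ are orthogonal conjugates of those at $\Delta^2$. It follows that the bounds assumed in Lemma 3.1 hold with a single $C_0$, for all $A$ and all small $\varepsilon$. Indeed, a sequence violating them would contradict Lemma 5.3 with $T=I$.

Suppose that ii) fails along some sequence $(\varepsilon_j,\theta_j)$ with $\varepsilon_j\to0$. By orthogonal equivariance we may assume $\Sigma_j=\Delta_j^2$, with $\Delta_j$ as in Lemma 5.3. Take the subsequence and the point $k$ given by that lemma. The law of $T$ does not depend on $j$. So, comparing $\delta_{\varepsilon_j}$ with $\delta^k$ in (3.4), we have $Ed^2\to0$ by bounded convergence. Theorem 4.4 now gives
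$$
\tau-R(\delta_{\varepsilon_j},\theta_j)\ge\gamma_*(\theta_j)\{\tau/60-o(1)\}.
$$
This is a contradiction.

For iii) we use a variant of the method of Blyth (1951). Put
$$
J(\delta)=\iint|\delta(W)-\delta_\xi(W)|_\xi^2\,m_\xi(W)\,\Lambda(d\xi)\,dW .
$$
By ii), Lemma 5.4 and (5.4), $J(\delta_\varepsilon)<\infty$. If $R(\delta,\theta)\le R(\delta_\varepsilon,\theta)$ for all $\theta$, then $J(\delta)\le J(\delta_\varepsilon)$. For each $W$, the inner integral differs from the unnormalized posterior expected loss by a finite quantity that does not depend on $\delta(W)$. By Lemma 5.2 it is uniquely minimized at $\delta_\varepsilon(W)$. Hence $\delta=\delta_\varepsilon$ almost everywhere.

The two stated choices of $(c,\nu)$ satisfy (2.3) by substitution. ∎

## 6. Unknown Means and the Intercept.

Now take $n+1$ observations, with unknown mean vector $\mu=(\mu_y,\mu_X)$. Compute $A$, $\hat\beta_0$, $Y$ and $s$ from the centered data. Then $W$ has the same law as before, and it is independent of the sample means $(\bar y,\bar X)$. Let $\alpha=\mu_y-\beta'\mu_X$. Stein's loss for the pair $(\alpha,\beta)$ is
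$$
\big[\{\hat\alpha-\alpha+(\delta-\beta)'\mu_X\}^2+(\delta-\beta)'\Sigma(\delta-\beta)\big]/\sigma^2 .\tag{6.1}
$$
In this model the m.l.e. is minimax under both (2.1) and (6.1) (Stein, 1960).

**THEOREM 6.1.** *Let the means be unknown, and let $p,n,c,\nu,\varepsilon$ be as in Theorem 5.1.*

*i) Under (2.1), $\delta_\varepsilon$ is minimax and is admissible among translation invariant estimators. Under (6.1), the pair $(\bar y-\delta_\varepsilon'\bar X,\ \delta_\varepsilon)$ is minimax. Each has everywhere smaller risk than the m.l.e.*

*ii) If also $c+\nu\ge n+\frac54$, then $\delta_\varepsilon$ is admissible under (2.1) among all estimators. For every $p\ge4$ one may take $(c,\nu)=(p-\frac12,\,m+\frac74)$.*

**PROOF.** i) A translation invariant estimator of $\beta$ is a function of $n$ orthonormal contrasts, and these form a sample with known means. So Theorem 5.1 applies. By independence, as in Baranchik (1973), the risk of the pair is $\{1+(n+2)R(\delta_\varepsilon,\theta)\}/(n+1)$. The same formula holds for the m.l.e.

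ii) In the spirit of Kiefer and Schwartz, we choose priors for $\mu$ that make the sample means uninformative. Let $V$ be the covariance matrix of one observation. Under $\pi_\xi$ we have $\operatorname{Var}y_1\le1/u$ and $\Sigma\le\Gamma$. For $r>1$ put
$$
r_0=r^{5p},\quad\rho_0=\max(r_0,u^{-1/2}),\quad\rho_1=\max(r,\|\Gamma\|^{1/2}),\quad V_\xi=2\operatorname{diag}(\rho_0^2,\rho_1^2I).
$$
Then $V\le V_\xi$. Given $(\xi,\theta)$, let $\sqrt{n+1}\,\mu\sim N(0,V_\xi-V)$.

Given $\xi$, the vector $Z=(Z_0,Z_1)=\sqrt{n+1}\,(\bar y,\bar X)$ is then $N(0,V_\xi)$ and is independent of $(\theta,W)$. Its density is proportional to
$$
G_\xi=\frac{r_0r^p}{\rho_0\rho_1^p}\exp\Big(-\frac{Z_0^2}{4\rho_0^2}-\frac{|Z_1|^2}{4\rho_1^2}\Big).
$$
Let $G$ be the same expression with $(\rho_0,\rho_1)$ replaced by $(r_0,r)$. Then $G$ does not depend on $\xi$, and $G_\xi=G$ outside the set
$$
\mathcal E=\{u<r_0^{-2}\}\cup\{\|\Gamma\|>r^2\}.
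$$
Constants $C$ below do not depend on $r$ or $\xi$. Since $G/G_\xi\le\rho_0\rho_1^p/(r_0r^p)$,
$$
\int(G_\xi+G^2/G_\xi)\,dZ\le C\rho_0\rho_1^p .\tag{6.2}
$$

Suppose that $\delta_\varepsilon+H(W,Z)$ has risk nowhere greater than that of $\delta_\varepsilon$. Write $\int$ for integration against $m_\xi(W)\,dW\,dZ\,\Lambda(d\xi)$. Comparing Bayes risks for each $\xi$, and using Lemma 5.4 and (5.4), gives
$$
\int G_\xi|H+\delta_\varepsilon-\delta_\xi|_\xi^2\le\int G_\xi|\delta_\varepsilon-\delta_\xi|_\xi^2<\infty .
$$
Hence $I_r:=\int G_\xi|H|_\xi^2$ is finite, and
$$
I_r\le-2\int G_\xi\langle H,\delta_\varepsilon-\delta_\xi\rangle_\xi .\tag{6.3}
$$

Now $b\ge5/8$, so $\rho_0\rho_1^p/(1+g)$ is $\Lambda$-integrable. By (6.2), Lemma 5.4 and the Cauchy–Schwarz inequality, the integral $\int G\langle H,\delta_\varepsilon-\delta_\xi\rangle_\xi$ converges absolutely. It is zero, as one sees by integrating first over $\xi$ and using Lemma 5.2.

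We may therefore replace $G_\xi$ by $G_\xi-G$ on the right side of (6.3). Since $(G_\xi-G)^2/G_\xi\le G_\xi+G^2/G_\xi$, another application of the Cauchy–Schwarz inequality gives
$$
I_r\le C\int_{\mathcal E}\frac{\rho_0\rho_1^p}{1+g}\,\Lambda(d\xi)\le C\big(r_0^{1-2b}r^p+r_0r^{-7p}\big)\le C\big(r^{-p/4}+r^{-2p}\big).
$$
The middle step uses the product form (5.3) and the moment bound (5.4). Thus $I_r\to0$ as $r\to\infty$.

On the other hand, $I_r\ge\int1_{\mathcal E^c}G|H|_\xi^2$, and this increases to $\int|H|_\xi^2$. Hence $H=0$ almost everywhere. ∎

## 7. Concluding Remarks.

The improvement on the m.l.e. does not disappear as $\varepsilon\to0$. Integrating the derivative of $u^{c/2}(1-u)e^{-uY/2}$ over $(0,1)$ shows that $\gamma(Y)\ge c/(Y+c+2)$. When $\operatorname{Var}y_1\ge1$, Theorem 5.1 therefore gives a relative reduction in risk of at least an absolute constant times $(p/n)(1-\rho^2)$, where $\rho$ is the population multiple correlation.

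The estimator $\delta_\varepsilon$ uses the eigenvalues of $A$ through $P$ and $Q$, and it depends on the unit of $y$ through $\gamma$. It thus solves the problem of finding an admissible Bayes minimax estimator without Stein's restriction to the form $\phi(R^2)\hat\beta_0$. Nothing is claimed here about that restricted class.

We have not evaluated $m_0$ or $\varepsilon_0$, and the range $2\le n-p<m_0$ is not covered. We do not prove that $p\ge5$ is necessary for a proper Bayes minimax estimator. With unknown means, we do not prove unrestricted admissibility for $p=3$, or admissibility of the pair under (6.1).

## REFERENCES

BARANCHIK, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Statist.* 1, 312–321.

BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

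BROWN, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* 18, 471–493.

DICKER, L. (2012). Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models. arXiv:1102.2952.

HUBER, N. and LEEB, H. (2012). Shrinkage estimators for prediction out-of-sample: conditional performance. arXiv:1209.0899.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1, 361–379.

KIEFER, J. and SCHWARTZ, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* 36, 747–770.

LIN, P. E. and BODO, E. P. (1973). Generalized Bayes minimax estimators of a multiple regression coefficient vector with three or more predictors. FSU Statistics Report M270, Florida State University.

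MARSHALL, A. W., OLKIN, I. and ARNOLD, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

MARUYAMA, Y. and STRAWDERMAN, W. E. (2021). On admissible estimation of a mean vector when the scale is unknown. arXiv:2102.12079.

STEIN, C. (1960). Multiple regression. *Contributions to Probability and Statistics* (I. Olkin et al., eds.). Stanford University Press.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

STRAWDERMAN, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* 42, 385–388.

STRAWDERMAN, W. E. (1973). Proper Bayes minimax estimators of the multivariate normal mean vector for the case of common unknown variances. *Ann. Statist.* 1, 1189–1194.

TAKADA, Y. (1979). A family of minimax estimators in some multiple regression problems. *Ann. Statist.* 7, 1144–1147.

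ZELLNER, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. *Bayesian Inference and Decision Techniques* (P. Goel and A. Zellner, eds.), 233–243. North-Holland.
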